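# On Removing Uniform Integrability from the Balder–Besov Existence Theorem

Claude

*Autonomous unpublished manuscript*

> Besov (2018) showed that in Balder's existence theorem for infinite-horizon optimal control problems, uniform integrability at infinity can be replaced by an upper bound on the integrals of the utility $f_0$ over intervals $[T,T']$. We study how far such bounds can replace the two remaining uniform integrability hypotheses, on $f_0^+=\max\{f_0,0\}$ and on the velocities, when the other hypotheses are retained. Suppose that $f_0^+$ is locally integrable along each admissible pair and that the integrals do not exceed $\varphi(T'-T)$, where $\varphi$ is a non-Lipschitz concave modulus of continuity. Then the first hypothesis can be waived near a closed set of times if and only if this set has zero Hausdorff $\varphi$-measure. For problems that are jointly concave in the state and velocity, it can be waived everywhere. For these problems the second hypothesis can also be weakened to equicontinuity, provided that the problem and all hypotheses are understood in the Denjoy–Khintchine sense. If ordinary pairs still approach the optimal value, some solution has at most $n$ nested layers of singularities, where $n$ is the dimension of the state. Linear examples show that the number $n$ is sharp and that the Henstock–Kurzweil integral does not suffice.
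>
> MSC2020: 49J15, 49J45, 26A39

Balder's existence theorem [1] uses uniform integrability for three purposes: to make the velocities weakly compact on finite intervals, to keep the utility from concentrating on small sets of times, and to keep it from escaping to infinity. Besov [2], developing an idea of Dmitruk and Kuz'kina [7], showed that the third purpose is also served by an upper bound on the *pieces* $\int_T^{T'}f_0\,dt$ that vanishes at infinity. The functional then becomes an improper integral. The first two uses of uniform integrability remain in his theorem.

In this paper we ask whether bounds on pieces can take over these two roles as well. For general problems the answer is negative: uniform integrability of $f_0^+$ can be waived only near thin sets of times, and Theorem 1 describes these sets exactly. For concave problems the answer is positive (Theorems 2 and 3), although removing the condition on the velocities requires a wider notion of integral. The reason is that in a concave problem with finite-dimensional state, a fixed fraction of the gains made by different trajectories at different times can be collected by a single trajectory. Two examples show the limits of these results.

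The related theorems known to us control the local behavior by other means. In [7] the data are continuous and the control sets compact, and Bogusz [3] assumes a locally integrable majorant of the integrand. Rockafellar's theory of convex problems [11] imposes integrability conditions on the data, and Mariconda's results for noncoercive problems [10] require regularity in time. The recent theorem of Coron, Deng and Zhang [6] removes convexity on a finite horizon but keeps the integrand locally bounded.

Several ideas below are borrowed. Theorem 1 is modeled on the classical criteria for removable singularities (see [4]), and the proof of its positive half glues controls as in [2]. Proposition 2 has a precursor in Rockafellar's necessary conditions for weak compactness of level sets of integrals without a state variable [12]. The category argument that completes the proof of Theorems 2 and 3 is standard in the theory of the Denjoy integrals [13].

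We consider the problem
$$J(x,u):=\lim_{T\to\infty}\int_0^T f_0(t,x(t),u(t))\,dt\to\max,\tag{1}$$
$$\dot x(t)=f(t,x(t),u(t)),\qquad x(t)\in A(t),\qquad u(t)\in U(t,x(t))\qquad\text{for a.e. }t\in\mathbb R_+.\tag{2}$$
The set $\Omega$ of *admissible pairs*, which we also call *ordinary*, consists of the solutions of (2) with $x\colon\mathbb R_+\to\mathbb R^n$ locally absolutely continuous and $u\colon\mathbb R_+\to\mathbb R^m$ measurable. We write $f_0[x,u]$ for the integrand in (1) and put $\Omega_\alpha:=\{(x,u)\in\Omega\mid J(x,u)\ge\alpha\}$. The hypotheses of [2], with their original numbers, are as follows:

- (i)–(iii) the graphs $\mathcal A$ of $A$ and $\mathcal U$ of $U$, and the functions $f\colon\mathcal U\to\mathbb R^n$ and $f_0\colon\mathcal U\to\mathbb R\cup\{-\infty\}$, are measurable with respect to the product of the Lebesgue $\sigma$-algebra in $t$ and the Borel $\sigma$-algebra in the other variables;
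- (iv)–(vi) for every $t$, the function $f(t,\cdot,\cdot)$ is continuous, $f_0(t,\cdot,\cdot)$ is upper semicontinuous, and $A(t)$ and the section $\mathcal U(t)$ are closed;
- (vii) the initial states of the pairs in $\Omega_\alpha$ form a bounded set;
- (viii) the velocities $\dot x$ of the pairs in $\Omega_\alpha$ are uniformly integrable on each finite interval;
- (ix) for $(t,\chi)\in\mathcal A$, the set $Q(t,\chi):=\{(v^0,v)\mid v^0\le f_0(t,\chi,w),\ v=f(t,\chi,w),\ w\in U(t,\chi)\}\subset\mathbb R^{1+n}$ is convex;
- (x) $Q(t,\chi)=\bigcap_{\delta>0}\operatorname{cl}\bigcup\{Q(t,\chi')\mid\chi'\in A(t),\ |\chi'-\chi|<\delta\}$ for $(t,\chi)\in\mathcal A$;
- (xi′) the functions $f_0^+[x,u]$, $(x,u)\in\Omega$, are uniformly integrable on each finite interval;
- (xii) there is a continuous function $\omega\ge0$, tending to zero at infinity, such that $\int_T^{T'}f_0[x,u]\,dt\le\omega(T)$ for all $(x,u)\in\Omega$ and $T'>T\ge0$.

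The last condition is written in the form called (xii″) in [2]. It implies that the limit (1) exists in $[-\infty,\omega(0)]$.

**Theorem A** ([2, Theorem 1]). *If $\Omega_\alpha\ne\varnothing$ and conditions* (i)–(x), (xi′), (xii) *hold for some $\alpha\in\mathbb R$, then problem* (1), (2) *has a solution.*

By a *modulus* we mean a continuous, concave, nondecreasing function $\varphi\colon\mathbb R_+\to\mathbb R_+$ that vanishes at zero and nowhere else. Every modulus is subadditive. Given a modulus $\varphi$ and a closed set $Z\subset\mathbb R_+$, consider the conditions

- (xi°) $f_0^+[x,u]$ is locally integrable for each $(x,u)\in\Omega$;
- (xi$_Z$) the functions $f_0^+[x,u]$, $(x,u)\in\Omega$, are uniformly integrable on each compact interval disjoint from $Z$;
- (xiii) $\int_T^{T'}f_0[x,u]\,dt\le\varphi(T'-T)$ for all $(x,u)\in\Omega$ and $T'>T\ge0$.

Condition (xi°) gives a meaning to the integrals. Condition (xiii) is the finite-time analog of (xii), and under the hypotheses of Theorem A it holds with some modulus. If $\varphi(s)=O(s)$, it simply bounds the integrand from above along all pairs with finite $J$, so the case of interest is
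$$\varphi(s)/s\to\infty\qquad\text{as }s\to0.\tag{3}$$
Let $H^\varphi$ be the Hausdorff measure with gauge $\varphi$. Thus $H^\varphi(Z)=0$ means that $Z$ can be covered by open intervals $I_l$ with $\sum\varphi(|I_l|)$ arbitrarily small.

**Theorem 1.** *Let $\varphi$ be a modulus satisfying* (3)*, and let $Z\subset\mathbb R_+$ be closed.*

(a) *If $H^\varphi(Z)=0$, then Theorem A remains valid with* (xi′) *replaced by* (xi°), (xi$_Z$) *and* (xiii).

(b) *If $H^\varphi(Z)>0$, then there is a function $g\ge0$, infinitely differentiable in each variable separately and equal to zero for large $t$, such that the problem*
$$\int_0^\infty g(t,x(t))\,dt\to\max,\qquad\dot x=u,\qquad|x|\le\min\{t,1\},\qquad|u|\le1\tag{4}$$
*satisfies all the hypotheses in* (a) *other than $H^\varphi(Z)=0$ and has no solution.*

The control system in (4) is that of [2, Example 1]. Taking $Z=\mathbb R_+$, we see that no modulus with property (3) allows one to drop (xi′) altogether.

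We use Balder's lower closure theorem on a compact interval. This version is obtained by freezing the system outside the interval, as in the proof of [2, Theorem 1].

**Theorem B** ([1, Theorem 3.2]). *Let* (i)–(vi), (ix), (x) *hold, let $(x_k,u_k)\in\Omega$, and let $x$ be absolutely continuous on a compact interval $\Delta$. Suppose that on $\Delta$ we have $x_k\to x$ uniformly and $\dot x_k\to\dot x$ weakly in $L_1$, and that the functions $f_0^+[x_k,u_k]$ are uniformly integrable on $\Delta$. Then there is a measurable $u$ such that $(x,u)$ satisfies* (2) *on $\Delta$ and*
$$\int_\Delta f_0[x,u]\,dt\ge\limsup_{k\to\infty}\int_\Delta f_0[x_k,u_k]\,dt.$$

*Proof of Theorem 1.* (a) Put $V:=\sup_\Omega J$ and take a maximizing sequence $(x_k,u_k)\in\Omega_\alpha$. By (vii), (viii) and the Dunford–Pettis theorem, we may assume that $x_k$ converges to some $x$ on every compact interval in the sense of Theorem B.

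Divide $\mathbb R_+\setminus Z$ into nonoverlapping compact intervals $\Delta_p$ forming a locally finite family in this set. Define $u_*$ on each $\Delta_p$ by Theorem B. Since $Z$ has zero Lebesgue measure, $(x,u_*)\in\Omega$.

Let $T$ be the right endpoint of some $\Delta_p$, and let $\varepsilon>0$. Cover $Z\cap[0,T]$ by finitely many open intervals $I_l$ with $\sum\varphi(|I_l|)<\varepsilon$. By subadditivity they can be taken disjoint. Let $E$ be the union of those $\Delta_p\subset[0,T]$ that lie in none of the $I_l$. There are finitely many of them, since each meets the compact set $[0,T]\setminus\bigcup I_l$. The set $[0,T]\setminus E$ lies in $\bigcup I_l$, and its part in each $I_l$ is an interval, possibly empty. Hence (xii) and (xiii) give
$$V-\omega(T)\le\limsup_{k\to\infty}\int_0^Tf_0[x_k,u_k]\,dt\le\int_Ef_0[x,u_*]\,dt+\varepsilon.$$
The measure of $[0,T]\setminus E$ tends to zero with $\varepsilon$. By (xi°) and Fatou's lemma, $\int_0^Tf_0[x,u_*]\,dt\ge V-\omega(T)$. Letting $T\to\infty$, we get $J(x,u_*)=V$.

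(b) The set $Z\setminus\{0\}$ contains a compact set $K$ with $0<H^\varphi(K)<\infty$ (Besicovitch's theorem; see [8] for doubling gauges). By (3), $K$ has zero Lebesgue measure. Frostman's lemma [4, Sect. II] gives a nonzero finite measure $\nu$ on $K$ such that $\nu(I)\le\varphi(|I|)/5$ for every interval $I$. For $k\ge1$ put
$$r_k:=2^{-k}\min\{1,\min K\},\qquad B_k:=[7r_k/8,\ 9r_k/8].$$

We choose inductively a strictly decreasing sequence of powers of two $\ell_k\le r_k/4$ and functions $g_k$. Let $\mathcal D_k$ be the finite family of half-open dyadic intervals $I$ of length $\ell_k$ with $\nu(I)>0$. For $I\in\mathcal D_k$ take a smooth function $g_I$ with compact support in $\operatorname{int}I\setminus K$ such that
$$0\le g_I\le2\nu(I)/|I|,\qquad\int g_I\,dt=\nu(I).$$
Put $g_k:=\sum_{I\in\mathcal D_k}g_I$, and take $\ell_{k+1}$ smaller than the distance from $K$ to the supports of $g_1,\dots,g_k$. The $g_k$ then have disjoint supports. Let $\psi_k$ be smooth functions supported in $B_k$ with $0\le\psi_k\le1=\psi_k(r_k)$, and define
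$$g(t,\chi):=\sum_{k=1}^\infty(1-2^{-k})\,g_k(t)\,\psi_k(\chi).$$
When either variable is fixed, at most one term is not identically zero, so $g$ is smooth in each variable. Conditions (i)–(x) clearly hold with $\alpha=0$. On a compact interval disjoint from $K$ only finitely many $g_k$ are nonzero, which gives (xi$_Z$).

Fix an admissible trajectory $x$. Call $I\in\mathcal D_k$ *visited* if $x(t)\in B_k$ for some $t\in I$. The visited intervals of all generations are pairwise disjoint. Indeed, two of them can meet only if one, $I\in\mathcal D_k$, contains the other, $I'\in\mathcal D_{k'}$, with $k'>k$. Then $x$ travels at least $\operatorname{dist}(B_k,B_{k'})\ge5r_k/16>\ell_k$ within $I$, which is impossible. Since
$$g(t,x(t))\le\sum_k(1-2^{-k})\sum_{\text{visited }I\in\mathcal D_k}g_I(t),\tag{5}$$
we obtain the strict inequality $J(x,u)<\nu(K)$. In particular, (xi°) and (xii) hold. On the trajectory $\min\{t,r_k\}$ the functional equals $(1-2^{-k})\nu(K)$. So the supremum is $\nu(K)$ and is not attained.

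It remains to check (xiii). Integrate (5) over an interval of length $s$. The visited intervals contained in it contribute at most $\varphi(s)/5$ in total. At most two other visited intervals meet it. By the monotonicity and concavity of $\varphi$, each of these contributes at most
$$\tfrac15\varphi(|I|)\min\{1,2s/|I|\}\le\tfrac25\varphi(s).$$
The total does not exceed $\varphi(s)$. ∎

**Remark 1.** Concavity in the state and in the control separately does not help. Add a second control $u'\in[0,1]$ to (4) and take the integrand
$$u'\sum_k(1-2^{-k})\,g_k(t)\bigl(1-64(x/r_k-1)^2\bigr).$$
It is concave in $x$ and linear in the control. Estimate (5) still holds for it, and the values $(1-2^{-k})\nu(K)$ are reached with $u'$ equal to the indicator of the support of $g_k$.

We now turn to *concave* problems, in which (ix) is strengthened to

- (ix°) for every $t$, the set $G(t):=\{(\chi,v,v^0)\mid\chi\in A(t),\ (v^0,v)\in Q(t,\chi)\}$ is convex.

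This holds, for instance, if $\mathcal U(t)$ is convex, $f(t,\cdot,\cdot)$ is affine and $f_0(t,\cdot,\cdot)$ is concave. For such problems no restriction on the exceptional set is needed.

**Theorem 2.** *Under condition* (ix°)*, Theorem A remains valid with* (xi′) *replaced by* (xi°) *and* (xiii)*, where $\varphi$ is any modulus.*

The next step is to replace (viii) by a bound on the pieces $\int_T^{T'}f\,dt$:

- (viii°) the trajectories of the pairs in $\Omega_\alpha$ are equicontinuous on each finite interval.

As at infinity, this forces us to admit conditionally convergent integrals. A function is *absolutely continuous on a set $E$* if the usual definition holds for intervals with endpoints in $E$. A continuous function on an interval is of class *ACG* if the interval is a countable union of sets on each of which the function is absolutely continuous. These functions are the indefinite Denjoy–Khintchine integrals. A smooth function of finitely many ACG functions is ACG. We use the following facts [13, Ch. VII, §§4–6].

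- (D1) An ACG function $w$ has an approximate derivative $\dot w$ a.e. and maps null sets to null sets. If two ACG functions agree on a measurable set, their approximate derivatives agree a.e. on it.
- (D2) If $w$ is ACG on $[a,b]$ and $\dot w$ has an integrable majorant, then $w$ is absolutely continuous.
- (D3) A continuous function of bounded variation that maps null sets to null sets is absolutely continuous.

A *generalized pair* is a solution of (2) with $x$ of class ACG and $u$ measurable, such that $f_0[x,u]\ge\dot y$ a.e. for some ACG function $y$. For such a pair we put
$$\int_T^{T'}f_0[x,u]\,dt:=y(T')-y(T)+\int_T^{T'}(f_0[x,u]-\dot y)\,dt\in(-\infty,+\infty].$$
By (D2), this value does not depend on $y$. When finite, it is the Denjoy–Khintchine integral.

We say that a continuous function on $\mathbb R_+$ has *order at most $r$* if there are closed sets
$$\varnothing=D_{-1}\subset D_0\subset\dots\subset D_r=\mathbb R_+\tag{6}$$
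such that the function is absolutely continuous on every compact subset of each $D_j\setminus D_{j-1}$. Order $0$ means local absolute continuity. An indefinite improper integral with isolated singular points has order at most $1$.

**Theorem 3.** *Let* (i)–(vii), (viii°), (ix°), (x), (xii) *and* (xiii) *hold with some modulus $\varphi$, with $\Omega$ understood as the set of generalized pairs, and with $\alpha<V:=\sup_\Omega J$.*

(a) *There is an optimal generalized pair $(x_*,u_*)$.*

(b) *If the supremum of $J$ over the ordinary pairs with locally integrable $f_0[x,u]$ also equals $V$, then this pair can be chosen so that the function $t\mapsto\bigl(x_*(t),\int_0^tf_0[x_*,u_*]\,ds\bigr)$ has order at most $n$.*

We prove Theorems 2 and 3 together. In Theorem 2 we may also assume that $\alpha<V:=\sup_\Omega J$, since otherwise every pair in $\Omega_\alpha$ is optimal. Let $\mathcal F$ be the class ACG in Theorem 3(a), and the class of locally absolutely continuous functions in Theorems 2 and 3(b).

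The sets $G(t)$ are closed by (vi) and (x). The von Neumann–Aumann selection theorem [5, Theorem III.22] and (i)–(iii) give the following property.

- (S) If $x,v,q$ are measurable and $(x(t),v(t),q(t))\in G(t)$ a.e., then there is a measurable $u$ such that $u(t)\in U(t,x(t))$, $f(t,x(t),u(t))=v(t)$ and $f_0[x,u](t)\ge q(t)$ a.e.

A *process* is a function $z=(x,y)\colon\mathbb R_+\to\mathbb R^{n+1}$ of class $\mathcal F$ such that $y(0)=0$, $(x,\dot x,\dot y)\in G(t)$ a.e., and $y$ has a finite limit $y(\infty)$. The processes form a convex set $\mathcal P$. Let $\mathcal P_\alpha$ be its subset defined by $y(\infty)\ge\alpha$.

By (S), each process yields a pair whose pieces are at least the corresponding increments of $y$. Conversely, a pair with finite $J$ yields a process by integration; in Theorem 3(b) we use only the ordinary pairs specified there. Consequently, $\sup_{\mathcal P}y(\infty)=V$, and every process satisfies
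$$y(T')-y(T)\le\min\{\varphi(T'-T),\omega(T)\},\qquad y(\infty)-\omega(T)\le y(T)\le\omega(0).\tag{7}$$
The $x$-components of the processes in $\mathcal P_\alpha$ are uniformly bounded and equicontinuous on each finite interval.

Let $M(t)$ be the affine hull of $\{x(t)\mid(x,y)\in\mathcal P\}$. Fix $\beta\in(\alpha,V)$. The processes in $\mathcal P_\beta$ give the same affine hull, because any process can be mixed, with a small weight, into one with $y(\infty)>\beta$. Affine independence persists under small changes of $t$, so the sets $D_j:=\{t\mid\dim M(t)\le j\}$ are closed.

Given $t_0\in D_j\setminus D_{j-1}$, choose $e_i=(\xi_i,\eta_i)\in\mathcal P_\beta$, $0\le i\le j$, and a compact interval $\Delta$ that is a neighborhood of $t_0$ in $\mathbb R_+$, so that the points $\xi_i(t)$ are affinely independent for all $t\in\Delta$. We call $S:=D_j\cap\Delta$ a *chart*. Put $\widehat S:=[\min S,\max S]$ and call the components of $\widehat S\setminus S$ the *gaps* of $S$. We fix countably many charts so that each point of each $D_j\setminus D_{j-1}$ has one of them as a neighborhood relative to $D_j$. Together they cover $\mathbb R_+$.

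On a chart every process has a unique representation
$$z(t)=\sum_{i=0}^j\lambda_i(t)e_i(t)+(0,\sigma(t)),\qquad\sum_{i=0}^j\lambda_i(t)=1,\qquad t\in S.\tag{8}$$
The coordinates $(\lambda,\sigma)$ depend affinely on $z$. They are restrictions of ACG functions on $\Delta$, since the barycentric coordinates of the orthogonal projection of $x(t)$ onto the affine hull of the $\xi_i(t)$ depend smoothly on these points. We measure $\lambda$ in the $\ell_1$-norm. For $z\in\mathcal P_\alpha$ the functions $\lambda$ are equicontinuous on $S$, and $|\lambda|,|\sigma|\le R$ for some constant $R$. We extend $\lambda$ and $\sigma$ to $\widehat S$ by affine interpolation across the gaps.

By a *family* we mean finitely many nonoverlapping intervals $[a_l,b_l]$, $1\le l\le p$, numbered from left to right, with endpoints in $S$, each equipped with its own process $z^l\in\mathcal P_\alpha$. Put
$$\Lambda_l:=\lambda^l(b_l)-\lambda^l(a_l),\qquad\Gamma_l:=\sigma^l(b_l)-\sigma^l(a_l),\qquad c:=\frac1{(j+1)(R+2)}.$$
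The point of the next proposition is that $c$ does not depend on the number of intervals.

**Proposition 1.** *For every family with $\sum|\Lambda_l|\le2$ there is a process $\hat z=(\hat x,\hat y)$ such that*
$$\hat\lambda(b_p)-\hat\lambda(a_1)=c\sum_l\Lambda_l,\qquad\hat y(\infty)\ge\beta+c\sum_l\Gamma_l.$$

*Proof.* Put $\mu^0_i:=1/(j+1)$, $\gamma^0:=0$, $\mu^l:=\mu^{l-1}+c\Lambda_l$ and $\gamma^l:=\gamma^{l-1}+c\Gamma_l$. With $b_0:=0$ and $a_{p+1}:=\infty$, define
$$\hat z:=\sum_i\mu_i^le_i+(0,\gamma^l)\qquad\text{between }b_l\text{ and }a_{l+1},$$
$$\hat z:=cz^l+\sum_i\bigl(\mu_i^{l-1}-c\lambda_i^l(a_l)\bigr)e_i+\bigl(0,\gamma^{l-1}-c\sigma^l(a_l)\bigr)\qquad\text{on }[a_l,b_l].$$
By (8), the formulas agree at all points $a_l$ and $b_l$. In each formula the coefficients of the processes sum to $1$. They are nonnegative because $\mu_i^l\ge1/(j+1)-2c=cR$. Hence $\hat z\in\mathcal P$ by (ix°). Finally, $\hat\lambda(a_1)=\mu^0$, $\hat\lambda(b_p)=\mu^p$ and $\hat y(\infty)=\sum_i\mu_i^p\eta_i(\infty)+\gamma^p\ge\beta+\gamma^p$. ∎

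From this we derive on each chart a growth condition of the kind that is usually assumed in existence theorems.

**Proposition 2.** *For any sequence $z_k\in\mathcal P_\alpha$, the coordinates $\lambda_k,\sigma_k$ are absolutely continuous on $\widehat S$, and for every $N\ge1$ there is an $h_N\in L_1(\widehat S)$ such that*
$$\dot\sigma_k+N|\dot\lambda_k|\le h_N\qquad\text{a.e., for all }k.\tag{9}$$

*Proof.* We first show that all families satisfy
$$\sum_l(\Gamma_l+N|\Lambda_l|)^+\le C_N\tag{10}$$
with one constant $C_N$. We may discard the intervals whose terms vanish. Put $r:=\min\{1,(\beta-\alpha)/(2cN)\}$. Choose $\delta>0$ so that $|\lambda(b)-\lambda(a)|\le cr$ whenever $z\in\mathcal P_\alpha$, $a,b\in S$ and $|b-a|\le\delta$.

Suppose that the family lies in an interval of length $\delta$ and that all $\Lambda_l$ belong to one closed orthant. We prove by induction on $p'$ that $\sum_{l\le p'}|\Lambda_l|\le r$. If this holds for $p'-1$, then $\sum_{l\le p'}|\Lambda_l|\le2r$. Since $\Gamma_l\ge-N|\Lambda_l|$, it follows that $c\sum_{l\le p'}\Gamma_l\ge-2cNr\ge\alpha-\beta$. The process built from the first $p'$ intervals in Proposition 1 therefore lies in $\mathcal P_\alpha$. By the choice of $\delta$,
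$$c\sum_{l\le p'}|\Lambda_l|=\Bigl|c\sum_{l\le p'}\Lambda_l\Bigr|\le cr,$$
which completes the induction. Proposition 1 for the whole family now gives $\sum\Gamma_l\le(V-\beta)/c$. Thus the sum in (10) is at most $N+(V-\beta)/c$.

For an arbitrary family, divide $\widehat S$ into $\kappa$ parts of length at most $\delta$. At most $\kappa$ intervals of the family contain a division point in their interior, and each contributes at most $2R(1+N)$. The others split into at most $2^{j+1}\kappa$ families of the type just considered. This proves (10).

Apply (10) to a single process and a partition of $\widehat S$ by points of $S$. Since $\sum\Gamma_l\ge-2R$, we get $\sum|\Lambda_l|\le C_1+2R$ and $\sum|\Gamma_l|\le2C_1+2R$. Hence $\lambda$ and $\sigma$ have bounded variation on $\widehat S$. They are absolutely continuous by (D1) and (D3).

Now take an increasing sequence of such partitions whose points are dense in $S$ and include the endpoints of all gaps. The corresponding difference quotients of $(\lambda_k,\sigma_k)$ converge a.e. to the derivatives. Apply (10), choosing on each partition interval the best of $z_1,\dots,z_{k'}$. Fatou's lemma gives
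$$\int_{\widehat S}\max_{k\le k'}(\dot\sigma_k+N|\dot\lambda_k|)^+dt\le C_N.$$
Letting $k'\to\infty$, we obtain (9). ∎

**Proposition 3.** *There are a measurable function $q$ and a sequence $z_k=(x_k,y_k)\in\mathcal P_\alpha$ with $y_k(\infty)\to V$, converging everywhere to a function $(x,y)$, with the following properties:*

(a) *$x$ is ACG and $(x,\dot x,q)\in G(t)$ a.e.;*

(b) *for every chart $S$ there are functions $X_S,Y_S$ of class $\mathcal F$ on $\widehat S$ and a nondecreasing function $\varrho_S$, constant on the closure of every gap, such that*
$$x=X_S\quad\text{and}\quad y=Y_S-\varrho_S\quad\text{on }S,\qquad q=\dot Y_S\quad\text{a.e. on }S.$$

*Proof.* Start with any maximizing sequence in $\mathcal P_\alpha$. On a fixed chart, (9) and the bound $|\sigma_k|\le R$ show that $\|\dot\sigma_k\|_{L_1}\le C$ for some $C$. Then
$$\int_E|\dot\lambda_k|\,dt\le\frac1N\Bigl(C+\int_Eh_N\,dt\Bigr)$$
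for all measurable $E\subset\widehat S$ and all $N$. So the $\dot\lambda_k$ are uniformly integrable.

By the Komlós theorem [9], a bounded sequence in $L_1$ has a subsequence such that the arithmetic means of every further subsequence converge a.e. to one integrable function. We use a diagonal argument and replace the $z_k$ by their arithmetic means, which form a maximizing sequence and still satisfy (9). Then $\dot\lambda_k$ and $\dot\sigma_k$ converge a.e. on every $\widehat S$. By Helly's theorem and another diagonal argument, we may also assume that $\lambda_k\to\lambda$ and $\sigma_k\to\sigma$ everywhere on every $\widehat S$.

By Vitali's theorem, $\lambda$ is absolutely continuous and $\dot\lambda=\lim\dot\lambda_k$. Let $\tau$ be an indefinite integral of $\lim\dot\sigma_k$. Since $\dot\sigma_k\le h_1$, Fatou's lemma shows that $\varrho_S:=\tau-\sigma$ is nondecreasing. It is constant on the closure of each gap because the $\sigma_k$ are affine there. Put
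$$(X_S,Y_S):=\sum_i\lambda_ie_i+(0,\tau).$$
By (8) and (D1), $z_k\to(X_S,Y_S-\varrho_S)$ on $S$ and $\dot z_k\to(\dot X_S,\dot Y_S)$ a.e. on $S$. Thus $(x,y):=\lim z_k$ exists everywhere, $q:=\lim\dot y_k$ exists a.e., and (b) holds. The function $x$ is continuous by equicontinuity, and hence ACG by (b). The inclusion in (a) follows from the closedness of $G(t)$. ∎

So far $y$ may have downward jumps and singular parts. We exclude them by using the fact that the sequence is maximizing.

**Proposition 4.** *Let $(x,y)$ be the limit from Proposition 3. If $\tilde y$ is ACG on $[a,b]$ and $(x,\dot x,\dot{\tilde y})\in G(t)$ a.e. on $[a,b]$, then*
$$\tilde y(b)-\tilde y(a)\le y(b)-y(a).$$

*Proof.* Choose processes $e_i=(\xi_i,\eta_i)$, $1\le i\le p$, such that the $\xi_i(a)$ affinely span $M(a)$ and the $\xi_i(b)$ affinely span $M(b)$. Since $x_k(a)\to x(a)$ in $M(a)$, we can write
$$x(a)-x_k(a)=\sum_i\varepsilon^k_i\xi_i(a),\qquad\sum_i\varepsilon_i^k=0,\qquad\varepsilon^k\to0.$$
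Define $\bar\varepsilon^k$ in the same way at $b$. For $0<\theta<1$ put
$$\hat z:=\frac\theta p\sum_ie_i+(1-\theta)\begin{cases}z_k+\sum_i\varepsilon_i^ke_i&\text{on }[0,a],\\(x,\tilde y)&\text{on }[a,b],\\z_k+\sum_i\bar\varepsilon_i^ke_i&\text{on }[b,\infty).\end{cases}$$
The $x$-component is continuous, and we make the $y$-component continuous by adding constants on the last two intervals. For large $k$ all three combinations are convex. So $\hat z$ satisfies the definition of a process with ACG in place of $\mathcal F$.

In Theorem 3 this implies $\hat y(\infty)\le V$ by (S). In Theorem 2 the function $x$ is locally absolutely continuous by (viii). Apply (S) with $\dot{\tilde y}$ on $[a,b]$ and $q$ elsewhere. By (xi°), $\dot{\tilde y}$ has an integrable majorant, so $\tilde y$ is absolutely continuous by (D2). Hence $\hat z\in\mathcal P$, and again $\hat y(\infty)\le V$.

As $k\to\infty$ and then $\theta\to0$, the value $\hat y(\infty)$ tends to $V+\tilde y(b)-\tilde y(a)-y(b)+y(a)$. This proves the inequality. ∎

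*Proof of Theorems 2 and 3.* By (7), the limit function $y$ is bounded and satisfies $y(T')-y(T)\le\varphi(T'-T)$ for $T'>T$. Hence it has finite one-sided limits, and
$$y(t-0)\ge y(t)\ge y(t+0).\tag{11}$$
Call an interval *regular* if $y$ is ACG on it and $\dot y=q$ a.e. on it. We will use the following observation.

(R) If the endpoints of a regular interval $[a,b]$ belong to a chart $S$, then $\varrho_S$ is constant on $[a,b]$.

Indeed, $\varrho_S$ equals $Y_S-y$ on $S\cap[a,b]$ and is constant on the closures of the gaps. So it is ACG on $[a,b]$ with zero approximate derivative a.e., and (D2) applies.

Let $F$ be the closed set of points that have no regular neighborhood in $\mathbb R_+$. We show that $F$ is empty.

First, if $(a,b)\cap F=\varnothing$, then $[a,b]$ is regular. To see this, apply Proposition 4 to the continuous extension of $y|_{(a,b)}$ to $[a,b]$. We get $y(b-0)-y(a+0)\le y(b)-y(a)$. Together with (11), this gives $y(a+0)=y(a)$ and $y(b-0)=y(b)$. In particular, $F$ has no isolated points.

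Suppose that $F\ne\varnothing$. By Baire's theorem, there are a chart $S$ and points $a<t_1<b$ of $F$ such that $P:=F\cap[a,b]\subset S$. Consider $\tilde y:=y+\varrho_S$ on $[a,b]$. On $P$ it equals $Y_S$. The closure of each gap of $P$ is regular, and on it $\tilde y$ differs from $y$ by a constant, by (R). Thus $\tilde y$ is continuous relative to $P$ and on the closure of each gap. Since it has one-sided limits everywhere, it is continuous on $[a,b]$. It is therefore ACG, with approximate derivative $q$ a.e. Proposition 4 now yields $\varrho_S(b)\le\varrho_S(a)$. So $\varrho_S$ is constant on $[a,b]$ and this interval is regular, which contradicts $t_1\in F$.

Thus $y$ is ACG on $\mathbb R_+$ and $\dot y=q$ a.e. Put $x_*:=x$ and choose $u_*$ by (S), so that $f_0[x_*,u_*]\ge q$. This is a generalized pair. In Theorem 2 it is an ordinary pair by (viii), and $y$ is locally absolutely continuous by (xi°) and (D2). In all cases (7) gives $y(T)\ge V-\omega(T)$, so
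$$\int_0^Tf_0[x_*,u_*]\,dt\ge V-\omega(T)+\int_0^T(f_0[x_*,u_*]-q)\,dt.$$
Hence $J(x_*,u_*)=V$ and $f_0[x_*,u_*]=q$ a.e. This proves Theorems 2 and 3(a).

In Theorem 3(b) the functions $X_S,Y_S$ are absolutely continuous, and every $\varrho_S$ is constant by (R). So $(x,y)$ is absolutely continuous on every chart, and hence on every compact subset of each $D_j\setminus D_{j-1}$. Since $D_n=\mathbb R_+$, its order is at most $n$. ∎

**Remark 2.** In Theorem 3 the hypotheses are imposed on all generalized pairs, and we do not assert that the ordinary and generalized suprema always coincide. If $f$ is bounded on finite time intervals, then all generalized trajectories are locally absolutely continuous by (D2), and only the integral of $f_0$ is understood in a wider sense.

The first example shows that (xiii) cannot be omitted from Theorem 2, and that this theorem is covered neither by Theorem A nor by Theorem 1(a).

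**Example 1.** For $t<1$ consider the linear system
$$\dot x_i=-\frac{x_i}{1-t}+u_i\quad(i=1,2),\qquad0\le x_1\le1-t,\qquad|x_2|\le(1-t)^2,\qquad-1\le u_1\le-|u_2|.$$
For $t\ge1$ put $x=0$, $u=0$, $f=0$ and $f_0=0$. The velocities are bounded. The functions $w_i:=x_i/(1-t)$ satisfy $\dot w_i=u_i/(1-t)$, so
$$\int_0^1|\dot w_2|\,dt\le\int_0^1|\dot w_1|\,dt\le1.$$

First take $f_0=-tu_1/(1-t)$. All hypotheses of Theorem 2 except (xiii) hold, and $J=\int_0^1t|\dot w_1|\,dt<1$. Starting from $x_1(0)=1$ and using $u_1=-1$ on $[1-\varepsilon,1-\varepsilon/e]$ and $u_1=0$ elsewhere, we get $J\ge1-\varepsilon$. So there is no solution, although the pieces fail to be small only near the single point $t=1$.

Now take $f_0=u_2/(1-t)=\dot w_2$. The bounds $|w_2|\le1-t$ and $|\dot w_2|\le1/(1-t)$ give (xiii) with $\varphi(s)=4\sqrt s$: use the first if $1-T\le2\sqrt s$ and the second otherwise. Thus Theorem 2 applies. On the other hand, letting $u_2$ alternate rapidly between $\pm1$ on $[1-\varepsilon,1-\varepsilon/e]$, we can make the integral of $f_0^+$ over this interval equal to $1/2$. So (xi′) fails.

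Finally, take a Cantor set $Z\subset[0,1]$ of positive Lebesgue measure. On the second half of each gap place a copy of the last problem, with time and state multiplied by the length of that half. On the first half allow any motion with $|\dot x_i|\le1$ and put $f_0=0$. Elsewhere put $x=0$, $f=0$ and $f_0=0$. The hypotheses of Theorem 2 hold with $\varphi(s)=s+8\sqrt s$, while uniform integrability of $f_0^+$ fails near every point of $Z$. For this set $H^\varphi(Z)>0$ for every modulus $\varphi$.

The second example shows that the bound $n$ in Theorem 3(b) is sharp, and that neither the Lebesgue nor the Henstock–Kurzweil integral suffices in Theorem 3.

**Example 2.** Let $\zeta\colon\mathbb R_+\to\mathbb R^n$ be continuous with compact support, and let each $\zeta_i$ be locally Lipschitz on $\{\zeta_i\ne0\}$. Then $\zeta$ is ACG. Put $L_i:=|\dot\zeta_i|$ where $\zeta_i$ is nonzero and differentiable, and $L_i:=0$ elsewhere. Consider the linear problem
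$$\int_0^\infty\langle\zeta(t),x(t)\rangle\,dt\to\max,\qquad\dot x=u,\qquad|x_i|\le|\zeta_i(t)|,\qquad|u_i|\le L_i(t).\tag{12}$$
Its generalized trajectories are equicontinuous. At a zero of $\zeta_i$ this follows for $x_i$ from the state constraint, and elsewhere from the control constraint and (D2). The integrand is bounded and vanishes for large $t$. Hence all hypotheses of Theorem 3 hold with $\alpha=-1$, and so does (xi′).

The only optimal trajectory is $x=\zeta$. The Lipschitz trajectories $x_i=\operatorname{sign}\zeta_i\cdot(|\zeta_i|-\varepsilon)^+$ are admissible and converge to it uniformly, so the assumption of Theorem 3(b) holds as well.

To make the order of $\zeta$ equal to $n$, take countable compact sets $K_1\supset\dots\supset K_n\ne\varnothing$ in $(1,2)$, each after the first being the set of limit points of the preceding one. Put $K_0:=\mathbb R_+$. For fixed $i\ge1$, surround the isolated points $t_p$ of $K_i$ by disjoint open intervals in $(1,2)$. In the $p$th interval choose a strictly monotone sequence $t_{p,k}\in K_{i-1}$ converging to $t_p$, and put $\zeta_i(t_{p,k}):=(-1)^k/(pk)$. Let $\zeta_i$ vanish at the points $t_p$ and outside these intervals, and interpolate linearly. The $t_p$ are dense in $K_i$. Therefore $\zeta_i$ has unbounded variation on $K_{i-1}$ in every neighborhood of every point of $K_i$.

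Suppose that $\zeta$ admits a chain (6) with $r<n$. We claim that $K_i\subset D_{r-i}$ for $0\le i\le r+1$. This is clear for $i=0$. If it holds for $i-1$ and some $t\in K_i$ lies outside $D_{r-i}$, then $\zeta$ is absolutely continuous on the part of $K_{i-1}$ near $t$, which is false. The claim follows, and for $i=r+1$ it says that $K_{r+1}$ is empty, a contradiction. Thus the order of $\zeta$ is exactly $n$. In particular, (viii) cannot be replaced by (viii°) in Theorem A or Theorem 2, even for a scalar linear problem.

For the last assertion take $n=1$. Let $\zeta$ vanish on the middle-thirds Cantor set and outside $[0,1]$, and let it be a tent function of height $1/k$ on each gap of the $k$th generation. For an indefinite Denjoy–Perron (equivalently, Henstock–Kurzweil) integral, every perfect set has a portion on whose gaps the oscillations are summable [13, Ch. VII, §9]. For $\zeta$ this sum diverges on every portion of the Cantor set. The indefinite Henstock–Kurzweil integrals contain the ordinary trajectories and are contained in ACG, so problem (12) has the same supremum in their class and does not attain it.
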